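\documentclass[prx,notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\HN}{\mathcal{H}_N}

\begin{document}

\title{Dimension-Free Continuous-Variable Shadows and the Number of Photon Counters They Require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global classical shadows predict the fidelity of a many-qubit state with any pure target from a constant number of samples. We show that the same guarantee holds for $M$ optical modes with fewer than $N$ photons each, using only a Gaussian circuit, homodyne detectors and photon number resolving (PNR) detectors, with no feed-forward or postselection. We also determine how the cost depends on the number $K$ of PNR detectors. For all $K$ above a fixed multiple of $M$, the optimal sample complexity is $\max\{1,N^{M/2}2^{-K}\}$, up to a constant factor per mode. With $K=\frac M2\log_2N+\mathcal O(M\log 2M)$ it is independent of both $M$ and $N$, and the same data give sample-optimal tomography in the infinity norm. With fewer than $\frac M2\log_2N-\mathcal O(M)$ counters it is exponential in $M$, even with unlimited squeezing, feed-forward and adaptivity between copies.
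\end{abstract}
\maketitle

\section{Introduction}

A classical shadow is a record of randomized measurements from which properties chosen afterwards can be predicted. For qubits, global Clifford measurements estimate an observable $O$ with variance at most $3\Tr O^2$, whatever the size of the system~\cite{HKP}. In particular, a fidelity costs a constant number of samples.

Gandhari \emph{et al.}~\cite{Gandhari} and Becker \emph{et al.}~\cite{Becker} brought this framework to the standard detectors of continuous-variable (CV) quantum optics. For $M$ modes and photon cutoff $N$, the local homodyne and photon number resolving (PNR) shadows of Ref.~\cite{Gandhari} come with bounds between $N^{4M}$ and $N^{(6+1/3)M}$. That work asks whether global CV measurements also give shadows, and at what sample complexity. It leaves lower bounds open as well. Behind these questions is a more basic one: can homodyne and PNR detection do for light what Clifford measurements do for qubits?

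We show that they can, and that the deciding resource is the \emph{number} $K$ of photon counters. We construct a Gaussian circuit on the signal and $K$ squeezed vacua, read out by $M$ homodyne detectors and $K$ counters. With about $\frac12\log_2N$ counters per mode, plus an overhead logarithmic in $M$, it gives the guarantee of a shadow with variance $4\Tr O^2$. With fewer counters, the cost of fidelity estimation grows as $N^{M/2}2^{-K}$. We then prove that no circuit with $K$ counters does better, up to a constant factor per mode. The lower bound does not depend on how many photons are counted. It covers the homodyne, heterodyne, PNR and parity protocols of Ref.~\cite{Gandhari}, which have $K\le M$, and shows that their cost $N^{\Omega(M)}$ at large $N$ cannot be removed by a better estimator.

\begin{table}[h]
\begin{tabular}{|c c c|}
\hline
Protocol & Non-Gaussian resource & Samples for one fidelity\\
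\hline\hline
Local homodyne or PNR shadows~\cite{Gandhari} & $0$ or $M$ counters & upper bounds $N^{4M}$ to $N^{(6+1/3)M}$\\
Global GKP shadows~\cite{Conrad} & GKP states or qubit control & $\mathcal O(\|c_\psi\|_1^2)$\\
This work (upper and lower bound) & $K\ge CM$ counters & $e^{\pm\mathcal O(M)}\max\{1,N^{M/2}2^{-K}\}$\\
This work & $\frac M2\log_2N+\mathcal O(M\log 2M)$ counters & $\mathcal O(1)$\\
\hline
\end{tabular}
\caption{Cost of estimating, to constant precision, the fidelity with a pure target $\psi$ named after the measurements. Here $c_\psi$ is the characteristic function of the target.}
\end{table}

The closest earlier work seeks global shadows through designs. Gaussian states do not form a 2-design~\cite{BKT}, which led to non-Gaussian rigged designs~\cite{Iosue} and to shadows based on Gottesman--Kitaev--Preskill (GKP) states~\cite{Conrad,Chasing}. The multimode variance bound of Ref.~\cite{Conrad} contains, besides $\Tr O^2$, the squared $L^1$ norm of the characteristic function of $O$. This term is exponential in $M$ already for a Gaussian target. Shadows from passive optics and photon counting~\cite{Thomas} are efficient for low-degree observables, but do not see coherences between different total photon numbers. For a single mode, Ref.~\cite{Yang} bounds the variance of discretized homodyne shadows by $\mathcal O(N^4)$. Photon counting with feed-forward is computationally universal~\cite{KLM}, so one expects a large enough optical computer to imitate Clifford shadows. To our knowledge, neither a dimension-free protocol of the present kind without feed-forward nor the number of counters needed was known.

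Several of our ingredients are borrowed. Photon counting on Gaussian states is known to produce cat-like superpositions~\cite{Takase}, and these can be combined into combs without postselection~\cite{Weigand}. Random two-body diagonal gates reproduce three moments of independent random phases~\cite{Nakata}, and such circuits underlie equatorial and phase shadows for qubits~\cite{Park,Zhang}. Our lower bound is a form of data hiding, studied for Gaussian measurements in Ref.~\cite{Sabapathy}. It uses a dimension count in the style of holonomic $D$-modules~\cite{Coutinho}, and its adaptive part is modeled on query-recording arguments~\cite{Zhandry}.

Section~\ref{sec:general} defines the measurement and computes the moments of a general estimator. Section~\ref{sec:upper} derives the sample complexity, and Sec.~\ref{sec:lower} the lower bounds. Section~\ref{sec:outlook} discusses limitations. Two lemmas are proved in the appendices.

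\section{Global Shadows: General Case}\label{sec:general}

Let $\HN$, with $N\ge2$, be the span of the $M$-mode Fock states with fewer than $N$ photons in each mode. States and Hermitian observables are supported on $\HN$ unless we say otherwise. We use $[x,p]=i$ and $\|O\|_2^2=\Tr O^\dagger O$. The letters $C,c$ denote positive absolute constants that may change from line to line. As in the theory of Ref.~\cite{Gandhari}, all components are lossless.

A \emph{$K$-counter measurement} is a finite circuit acting on one copy of the state. It consists of Gaussian ancillas, Gaussian unitaries, homodyne detectors and at most $K$ ideal PNR detections. Its operations may depend on random settings and on earlier outcomes in the same circuit (feed-forward). A protocol measures $T$ copies in this way before it is told what to estimate. It is \emph{nonadaptive} if all settings are drawn in advance, as for classical shadows. It is \emph{adaptive} if they may depend on the outcomes for earlier copies.

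\subsection{The Measurement}

Give each signal mode $i$ its own set $\mathcal A_i$ of $k$ ancillas, so that $K=kM$. Ancilla $j$ starts in a squeezed vacuum whose position $q_j$ has standard deviation $\sigma_j$. Let $G(q)$ be the joint ancilla wavefunction. The circuit has four steps.
\begin{enumerate}
\item Rotate each signal mode by an independent uniform phase $\theta_i\in[0,2\pi)$.
\item Apply the SUM gates $x_i\mapsto x_i+\sum_{j\in\mathcal A_i}q_j$.
\item Apply $e^{iQ(q)}$, where $Q(q)=\sum_jg_jq_j+\sum_{j<l}g_{jl}q_jq_l$. The sums run over all $K$ ancillas, and the couplings are independent and uniform in $[0,\Gamma]$.
\item Homodyne the signal positions, with outcome $y\in\mathbb R^M$. Squeeze each ancilla, $q_j\mapsto\lambda q_j$, and count its photons.
\end{enumerate}
Write $\psi_\theta(x)$, $\rho_\theta(x,x')$ and $O_\theta(x,x')$ for position wavefunctions and kernels after step 1, and put $p_\theta(x)=\rho_\theta(x,x)$.

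The count $n_j$ measures $2n_j+1=\lambda^2q_j^2+\lambda^{-2}p_j^2$. For large $\lambda$ it therefore reveals the magnitude $\ell_j=|q_j|$. It also reveals the parity $e_j=n_j\bmod2$ under $q_j\mapsto-q_j$. The sign of $q_j$ thus behaves as a qubit measured in the $X$ basis.

After step 3, a pure input has the wavefunction $e^{iQ(q)}G(q)\psi_\theta\big((y_i-\sum_{j\in\mathcal A_i}q_j)_i\big)$. An exact measurement of $(y,\ell,e)$ has the amplitude $2^{-K/2}G(\ell)\sum_su_s\psi_\theta(x_s)$, where $s\in\{\pm1\}^K$ and
\begin{equation}
x_s=y-z_s,\qquad (z_s)_i=\sum_{j\in\mathcal A_i}s_j\ell_j,\qquad
u_s=\Big(\prod_js_j^{e_j}\Big)\exp\Big(i\sum_j\varphi_js_j+i\sum_{j<l}\varphi_{jl}s_js_l\Big).
\end{equation}
Here $\varphi_j=g_j\ell_j$ and $\varphi_{jl}=g_{jl}\ell_j\ell_l$. The signal is projected onto an entangled superposition of $2^K$ position states with scrambled phases.

This motivates the \emph{ideal record} $(\theta,\ell,\varphi,y,e)$. In it, all entries of $\theta$, $\ell$ and $\varphi$ are independent, the angles are uniform, and $\ell_j$ is the modulus of a centered Gaussian with standard deviation $\sigma_j$. Given these, $(y,e)$ has the density
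\begin{equation}\label{eq:law}
4^{-K}\sum_{r,r'}u_r\bar u_{r'}\,\rho_\theta(x_r,x_{r'}).
\end{equation}
Summing over $e$ forces $r=r'$, so this density is normalized for every $(\theta,\ell,\varphi)$. Appendix~\ref{app:finite} proves that a finite circuit reproduces the ideal record.

\begin{lemma}\label{lem:finite}
Let $\sigma_*$ bound all $\sigma_j$ and $1/\sigma_j$, and let $\tau\in(0,1)$. There are $\Gamma,\lambda\le\mathrm{poly}(K,N,\sigma_*,1/\tau)$ and a randomized processing of the settings and outcomes whose output is within total variation distance $\tau$ of the ideal record, for every state on $\HN$.
\end{lemma}

\subsection{The Estimator}

Let $W(s,t)=W(t,s)\ge0$ be weights with $W(s,s)=0$. They may depend on $\ell$ and on private randomness. Define
\begin{equation}\label{eq:X}
X_O=2^{-K}\sum_{s,t}u_s\bar u_t\,W(s,t)\,O_\theta(x_s,x_t).
\end{equation}
This quantity is real and linear in $O$.

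\begin{lemma}\label{lem:moments}
Let $r,s,t$ be independent uniform sign vectors. For the ideal record,
\begin{align}
\E X_O^2&\le3\,\E\int dy\;p_\theta(x_r)\,W(s,t)^2\,|O_\theta(x_s,x_t)|^2,\label{eq:second}\\
\E X_O&=\E\int dy\;W(s,t)\,\rho_\theta(x_t,x_s)\,O_\theta(x_s,x_t).\label{eq:first}
\end{align}
The second formula holds whenever the first bound is finite.
\end{lemma}

\begin{proof}
We first check the design property, a case of Ref.~\cite{Nakata}. Let $S,S'$ be multisets of sign vectors with equal size at most three. The $\varphi$-average of $\prod_{s\in S}u_s\prod_{s\in S'}\bar u_s$ is $1$ if $S=S'$. We claim that it is $0$ otherwise.

A nonzero average requires each sum $\sum s_j$ and $\sum s_js_l$ to agree on $S$ and $S'$. Cancel common elements and suppose that something remains. If all elements of $S$ coincide, the linear sums force $S'=S$, a contradiction. Otherwise some coordinate $j$ takes a certain value on exactly one element $v\in S$. It then takes this value on exactly one $v'\in S'$. Summing $(1+v_js_j)s_l$ over both multisets gives $v_l=v'_l$ for all $l$, again a contradiction.

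Now fix $\theta,\ell,y,W$, and put $\varrho_{rr'}=2^{-K}\rho_\theta(x_r,x_{r'})$ and $B_{st}=2^{-K}W(s,t)O_\theta(x_s,x_t)$. The matrix $\varrho$ is positive semidefinite, and $B$ is Hermitian with zero diagonal. Multiply Eq.~\eqref{eq:law} by $X_O$, sum over $e$ and average over $\varphi$. Only one pairing of the indices survives. It gives $\Tr\varrho B$, which is Eq.~\eqref{eq:first}.

For $X_O^2$, three of the six pairings avoid the diagonal of $B$. Taking absolute values bounds the result by
\[
\Tr\varrho\,\|B\|_2^2+2\sum_{r,s,t}|\varrho_{rs}||B_{st}||B_{tr}|\le(\Tr\varrho+2\|\varrho\|_2)\|B\|_2^2\le3\Tr\varrho\,\|B\|_2^2 .
\]
This is Eq.~\eqref{eq:second}.
\end{proof}

\section{Multimode Shadows from Homodyne and PNR Detection}\label{sec:upper}

The points $x_s$ are not evenly spread, and the weights must correct for this. The correction has to be accurate, since a constant loss in each mode would be exponential in $M$. The next lemma concerns one mode, so that $r,s,t\in\{\pm1\}^k$ and $z_s=\sum_js_j\ell_j$. It is proved in Appendix~\ref{app:weights}.

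\begin{lemma}\label{lem:weights}
Let $L\ge1$, $\eta\in(0,1]$ and $k\ge C\log_2(2/\eta)$. There are widths $\sigma_j$ with $\sigma_*\le\mathrm{poly}(L,k,1/\eta)$, weights $w(s,t)$ as above, and a positive measure $\mu$ on $\mathbb R$ of mass $|\mu|\le C\eta^{-24}L2^{-k}$, such that for all nonnegative measurable $f$,
\begin{align}
\E\,w(s,t)f(z_s-z_t)&=\int_{-L}^Lf(u)\,du,\label{eq:w1}\\
\E\,w(s,t)^2f(z_r-z_s,z_r-z_t)&\le\iint f(u,v)\Big[\Big(1+\frac\eta5\Big)du\,dv+\mu(du)\,dv+du\,\mu(dv)\Big].\label{eq:w2}
\end{align}
\end{lemma}

The terms with $\mu$ come from coincidences between sample points. They are large when a quadrature distribution is sharply peaked, and the random phases $\theta$ prevent this on average. The following fact is a multimode, mixed-state form of the standard $L^4$ space-time (Strichartz) bound for the oscillator.

\begin{lemma}\label{lem:collision}
For any state of $m$ modes with a finite photon cutoff, the homodyne density at independent uniform phases obeys $\E_\theta\int p_\theta(x)^2dx\le1$.
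\end{lemma}

\begin{proof}
The integral is the density at zero of $x-x'$, measured on two copies at the same phases. Now $(x_i-x_i')/\sqrt2$ is the quadrature at phase $\theta_i$ of the $i$th difference mode. The phase average makes the state of these modes diagonal in the Fock basis. The Hermite functions satisfy $\psi_{2j}(0)^2=\binom{2j}{j}4^{-j}\pi^{-1/2}\le\pi^{-1/2}$ and $\psi_{2j+1}(0)=0$. The averaged density is therefore at most $(2\pi)^{-m/2}$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\eta\in(0,1]$, $k\ge C\log_2(2/\eta)$ and
\begin{equation}
V=3\big(1+\eta+C\eta^{-25}\sqrt N\,2^{-k}\big)^M .
\end{equation}
(a) The ideal record determines a Hermitian snapshot $\hat\rho$ such that, for every state $\rho$ and observable $O$ on $\HN$,
\[
\E\hat\rho=\rho,\qquad\E\,(\Tr O\hat\rho)^2\le V\Tr O^2 .
\]
(b) Fix $\epsilon,\delta\in(0,1)$. The finite circuit with $K=kM$ counters estimates any $S$ observables with $\Tr O^2\le B$, all to precision $\epsilon$ with probability at least $1-\delta$, from
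\[
T=\lceil34VB/\epsilon^2\rceil\,\lceil2\log(4S/\delta)\rceil
\]
copies. Its squeezing factors and couplings are polynomial in $K$, $N$, $1/\eta$ and $T/\delta$.
\end{theorem}

\begin{proof}
Take $L^2=20N/\eta$. Let $W$ be the product over the modes of independent copies of the weights in Lemma~\ref{lem:weights}.

\emph{Second moment.} Normalize $\|O\|_2=1$. Then $|O_\theta(x',x'')|^2$ is the homodyne density, at phases $(\theta,-\theta)$, of the $2M$-mode state $\sum O_{mn}|m\rangle|n\rangle$. In Eq.~\eqref{eq:second}, change variables from $y$ to $x=x_r$. Then $x_s=x+z_r-z_s$ and $x_t=x+z_r-z_t$.

Apply Eq.~\eqref{eq:w2} in each mode and expand the product. A term is labeled by a partition $(I_0,I_1,I_2)$ of the modes, according to which of the three measures is used. Let $I=I_1\cup I_2$, and let $p^I_\theta$ be the marginal of $p_\theta$ on $I$. Let $o_\theta$ be the marginal of $|O_\theta|^2$ on the variables $(x'_i)_{i\in I_1}$ and $(x''_i)_{i\in I_2}$. The term equals
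\[
(1+\eta/5)^{|I_0|}\int\mu^{\otimes I}(du)\;\E_\theta\int_{\mathbb R^I}p_\theta^I(x)\,o_\theta(x+u)\,dx .
\]
The marginal $o_\theta$ keeps at most one of $x_i',x_i''$ for each $i$. Hence both $p^I_\theta$ and $o_\theta$ are homodyne densities of fixed states at independent uniform phases. By Cauchy--Schwarz and Lemma~\ref{lem:collision}, the expectation is at most one. Summing over partitions and undoing the normalization gives
\begin{equation}\label{eq:var}
\E X_O^2\le3\,(1+\eta/5+2|\mu|)^M\,\|O\|_2^2 .
\end{equation}

\emph{Mean.} Define a map $\Lambda$ on single-mode $N\times N$ matrices by
\[
\Tr A^\dagger\Lambda(O)=\E_\theta\iint_{|x-x'|\le L}\overline{A_\theta(x,x')}\,O_\theta(x,x')\,dx\,dx' .
\]
It is self-adjoint for the Hilbert--Schmidt product and preserves Hermiticity. Equations~\eqref{eq:first} and \eqref{eq:w1} give $\E X_O=\Tr\rho\,\Lambda^{\otimes M}(O)$.

The phase average of $x^2$ is $\hat n+\frac12$, which is at most $N$ below the cutoff. Since $(x-x')^2\le2x^2+2x'^2$, we have $\E_\theta\iint(x-x')^2|O_\theta|^2\le4N\|O\|_2^2$. Markov's inequality gives $\Lambda\ge1-4N/L^2=1-\eta/5$.

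We can therefore define $\hat\rho$ by $\Tr O\hat\rho=X_{O'}$, where $O'=(\Lambda^{-1})^{\otimes M}(O)$. This snapshot is unbiased, and $\|O'\|_2^2\le(1-\eta/5)^{-2M}\|O\|_2^2$. Because $(1+\eta/5)(1-\eta/5)^{-2}\le1+\eta$, Eq.~\eqref{eq:var} proves (a).

For (b), the median of $n$ means of $34VB/\epsilon^2$ ideal samples errs by more than $\epsilon$ with probability at most $2e^{-n/2}$~\cite{HKP}. A union bound gives failure probability at most $\delta/2$. Lemma~\ref{lem:finite} with $\tau=\delta/2T$ adds at most $\delta/2$.
\end{proof}

\begin{corollary}\label{cor:free}
With $K=\frac M2\log_2N+\mathcal O(M\log2M)$ counters one has $V\le4$. The following numbers of copies then suffice:
\begin{enumerate}
\item $\mathcal O(\epsilon^{-2}\log(2S/\delta))$ for the fidelities with any $S$ pure states;
\item $\mathcal O(\epsilon^{-2}(N^M+\log1/\delta))$ for $\rho$ in the infinity norm;
\item $\mathcal O(r^2\epsilon^{-2}(N^M+\log1/\delta))$ for $\rho$ in the trace norm, if its rank is at most $r$.
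\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eta=1/8M$ and the least admissible $k$ with $C\eta^{-25}\sqrt N2^{-k}\le\eta$. Then $V\le3e^{1/4}<4$, which gives the first item. Next, estimate to precision $\epsilon/4$ the fidelities with a $\frac14$-net of the unit sphere of $\HN$. Such a net can be chosen with at most $9^{2N^M}$ points. Output any state $\rho'$, of rank at most $r$ if required, that agrees with these estimates to $\epsilon/4$. Then $|\langle v|\rho'-\rho|v\rangle|\le\epsilon/2$ on the net. Hence $\|\rho'-\rho\|_\infty\le\epsilon$ and $\|\rho'-\rho\|_1\le2r\epsilon$.
\end{proof}

At constant confidence and small $\epsilon$, the second item is optimal among all measurements, because pure states in dimension $d$ require $\Omega(d/\epsilon^2)$ copies~\cite{SSW}. The third meets the lower bound $\Omega(r^2d/\epsilon^2)$ for nonadaptive single-copy measurements~\cite{Lowe}.

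A hard cutoff is not essential. A state with mean total photon number at most $E\ge1$ is within trace distance $\sqrt{E/N}$ of a state on $\HN$. For $V\le4$, the number $T$ in Theorem~\ref{thm:upper} does not depend on $N$, so we may take $N=\lceil ET^2/\delta^2\rceil$. Part (b) then holds for such states, with precision $3\epsilon$ and failure probability $2\delta$, using $\mathcal O(M\log(MET/\delta))$ counters.

\section{Lower Bounds}\label{sec:lower}

To see the coherence between two distant coherent states, a measurement must fail to tell them apart. Roughly, a Gaussian outcome is compatible with at most $N^{M/2}$ of the $N^M$ available phase-space cells, and each counter can only double this number. We now make this precise.

Fix the settings of a $K$-counter measurement. Purifying its ancillas and homodyning all leftover modes can only add information. The measurement is then an isometry $J$ into $L^2(d\omega)$, where $\omega$ is the full list of outcomes and $|J\psi(\omega)|^2$ is its density.

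For fixed $\omega$, all feed-forward choices are fixed. Then $J\psi(\omega)=\langle n|\langle y|U_\omega|\psi\rangle|0\rangle$, with $U_\omega$ a Gaussian unitary and $n\in\mathbb N^K$. We write $\langle n|=\sqrt{n!}\,[\beta^n]\langle0|e^{\beta\cdot a}$, where $[\beta^n]$ extracts a Taylor coefficient. The kernel of a Gaussian unitary is Gaussian, so on coherent states
\begin{equation}\label{eq:F}
(J|\alpha\rangle)(\omega)=e^{-|\alpha|^2/2}F_\omega(\alpha),\qquad F_\omega(\alpha)=[\beta^n]\,e^{q(\alpha,\beta)} .
\end{equation}
Here $q$ is a complex polynomial of degree at most two on $\mathbb C^M\times\mathbb C^K$ that depends on $\omega$. This is the only property of the measurement that we use.

\begin{lemma}\label{lem:dim}
For every $F$ of the form \eqref{eq:F}, the functions $\alpha^u\partial_\alpha^vF$ with $|u|+|v|\le D$ span a space of dimension at most $2^K\binom{D+M}{M}$.
\end{lemma}

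\begin{proof}
For a polynomial $P(\alpha,\beta)$, put $\mathcal I[P]=[\beta^n]Pe^q$. Since $\partial_{\alpha_i}\mathcal I[P]=\mathcal I[\partial_{\alpha_i}P+P\partial_{\alpha_i}q]$, each of our functions equals $\mathcal I[P]$ with $\deg P\le D$.

Write $\partial_{\beta_j}q=(A\beta)_j+l_j(\alpha)$ with $l_j$ affine, and set $G_j=\beta_j(A\beta)_j$. The operator $\beta_j\partial_{\beta_j}$ multiplies the coefficient of $\beta^n$ by $n_j$. Therefore
\begin{equation}\label{eq:reduce}
\mathcal I[PG_j]=\mathcal I[n_jP-\beta_j\partial_{\beta_j}P-\beta_jl_jP].
\end{equation}

Suppose first that all principal minors of $A$ are nonzero. Then the $K$ quadratic forms $G_j$ have no common zero other than $\beta=0$. By B\'ezout's theorem, the graded ring $\mathbb C[\beta]/(G_1,\dots,G_K)$ has a basis $\mathcal B$ of $2^K$ monomials. Every monomial of degree $d$ in $\beta$ is thus a combination of degree-$d$ elements of $\mathcal B$ and terms $h_jG_j$, with $h_j$ homogeneous of degree $d-2$.

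Applied to $\alpha^uh_jG_j$, Eq.~\eqref{eq:reduce} lowers the degree in $\beta$ and does not raise the total degree. By induction on the degree in $\beta$, our functions lie in the span of $\alpha^u\mathcal I[P]$ with $|u|\le D$ and $P\in\mathcal B$. This is the claimed bound.

Symmetric matrices with nonzero principal minors are dense, and our finitely many functions depend continuously on $A$ at each point $\alpha$. The dimension of their span cannot increase in a limit, so the bound holds for all $A$.
\end{proof}

\begin{lemma}\label{lem:thin}
There is a random unit vector $v\in\HN$ such that every $K$-counter measurement satisfies
\[
\int\big(\E_v|Jv(\omega)|\big)^2d\omega\le\kappa^2,\qquad\kappa^2=2^K(C/N)^{M/2}.
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt{N/2}\ge1$. Draw $\alpha$ uniformly from the polydisc $|\alpha_i|\le R$, and $\xi$ uniformly from the polydisc $|\xi_i|\le1$. Functions of $\xi$ are regarded as vectors in $L^2$ of this probability measure. Let $\mathsf D(\xi)=e^{iY}$ be the displacement operator, with $iY=\xi\cdot a^\dagger-\bar\xi\cdot a$. Define
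\[
\chi_\alpha(\xi)=e^{\xi\cdot\bar\alpha-\bar\xi\cdot\alpha},\qquad f_{\omega,\alpha}(\xi)=(J\mathsf D(\xi)|\alpha\rangle)(\omega).
\]
We have $\overline{\chi_\alpha(\xi)}\,\mathsf D(\xi)|\alpha\rangle=\mathsf D(\alpha)|\xi\rangle$. Also $\E_\xi|\xi\rangle=c_0^M|0\rangle$, with $c_0=2(1-e^{-1/2})$. Consequently
\begin{equation}\label{eq:meanvalue}
c_0^M(J|\alpha\rangle)(\omega)=\langle\chi_\alpha,f_{\omega,\alpha}\rangle,\qquad\int\|f_{\omega,\alpha}\|^2d\omega=1 .
\end{equation}

Define $\tilde f_{\omega,\alpha}$ by replacing $e^{iY}$ with the first $D=\lceil100MR\rceil$ terms of its Taylor series. In the state $|\alpha\rangle$, the observable $Y$ is Gaussian, with mean at most $2MR$ in modulus and variance at most $M$. Hence
\begin{equation}\label{eq:taylor}
\Big(\int\|f_{\omega,\alpha}-\tilde f_{\omega,\alpha}\|^2d\omega\Big)^{1/2}\le\sup_\xi\frac{\|Y^D|\alpha\rangle\|}{D!}\le\Big(\frac{e(2MR+\sqrt{2DM})}{D}\Big)^D\le2^{-D}\le R^{-M}.
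\end{equation}

Normal ordering expresses $\tilde f_{\omega,\alpha}(\xi)$ as a combination of the functions $e^{-|\alpha|^2/2}\alpha^u\partial^vF_\omega(\alpha)$ with $|u|+|v|\le D$. The coefficients depend only on $\xi$. By Lemma~\ref{lem:dim}, for fixed $\omega$ all the vectors $\tilde f_{\omega,\alpha}$ lie in one subspace, of dimension
\[
d_\omega\le d_*=2^K\binom{D+M}M\le2^K(102eR)^M .
\]
Let $\Pi_\omega$ project onto this subspace. Plancherel's theorem gives $\E_\alpha|\langle\chi_\alpha,h\rangle|^2\le R^{-2M}\|h\|^2$ for every $h$. Summing over an orthonormal basis gives $\E_\alpha\|\Pi_\omega\chi_\alpha\|^2\le d_*R^{-2M}$. Moreover,
\[
|\langle\chi_\alpha,f_{\omega,\alpha}\rangle|\le\|\Pi_\omega\chi_\alpha\|\,\|f_{\omega,\alpha}\|+\|f_{\omega,\alpha}-\tilde f_{\omega,\alpha}\| .
\]
Average over $\alpha$, apply Cauchy--Schwarz, and take the norm in $L^2(d\omega)$. Equations~\eqref{eq:meanvalue} and \eqref{eq:taylor} yield
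\begin{equation}\label{eq:coherent}
\big\|\E_\alpha\big|J|\alpha\rangle\big|\big\|_{L^2(d\omega)}\le2c_0^{-M}\sqrt{d_*}\,R^{-M}.
\end{equation}

It remains to impose the cutoff. Let $\tilde v=\prod_i(1-\hat n_i/N)_+|\alpha\rangle$ and $v=\tilde v/\|\tilde v\|\in\HN$. Then $\|\tilde v\|\ge\langle\alpha|\tilde v\rangle\ge(1-R^2/N)^M=2^{-M}$. The vector $\tilde v$ is the average of the coherent states $|(e^{i\phi_i}\alpha_i)_i\rangle$, with each $\phi_i$ drawn from the Fej\'er kernel, which is a probability density. The law of $\alpha$ is invariant under these rotations. Thus $\E|Jv|\le2^M\E_\alpha|J|\alpha\rangle|$ at each $\omega$, and squaring Eq.~\eqref{eq:coherent} completes the proof.
\end{proof}

Say that a protocol \emph{predicts fidelities} if, for every state $\rho$ and pure target $\psi$ on $\HN$, it estimates $\langle\psi|\rho|\psi\rangle$ within $1/4$ with probability at least $2/3$.

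\begin{theorem}\label{thm:lower}
Suppose that a protocol predicts fidelities from $K$-counter measurements on $T$ copies. Feed-forward and arbitrary finite squeezing are allowed.

(a) If the protocol is nonadaptive, then $T\ge c\,2^{-K}(N/C)^{M/2}$.

(b) If it is adaptive, then $T\ge c\,\big[2^{-K}(N/C)^{M/2}\big]^{1/8}$.
\end{theorem}

\begin{proof}
For vectors $\Phi,\Phi'$, let $\psi_\pm=\Phi\pm\Phi'$ and $o_J=\int|J\Phi||J\Phi'|\,d\omega$. The densities $|J\psi_\pm|^2$ differ by at most $4o_J$ in $L^1$. After normalization, their total variation distance is therefore at most
\begin{equation}\label{eq:tv}
4o_J/\max\nolimits_\pm\|\psi_\pm\|^2 .
\end{equation}
If the normalized states $\psi_\pm$ have fidelity below $1/2$, then naming $\psi_+$ as the target distinguishes them. Their full records must then be at distance at least $1/3$.

(a) Take $\Phi=v/\sqrt2$ and $\Phi'=v'/\sqrt2$, with $v,v'$ independent copies of the vector in Lemma~\ref{lem:thin}. For every $J$ we have $\E\int|Jv||Jv'|\le\kappa^2$. Hence for some fixed pair, $\sum_{t\le T}\int|J_tv||J_tv'|$ has average at most $T\kappa^2$ over the settings. Each of these integrals is at least $|\langle v|v'\rangle|$.

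Suppose that $T\kappa^2<1/6$. Then $|\langle v|v'\rangle|<1/6$, so the fidelity of $\psi_\pm$ is below $1/2$. Since $\max_\pm\|\psi_\pm\|^2\ge1$, Eq.~\eqref{eq:tv} puts the records at distance at most $2T\kappa^2<1/3$. This is a contradiction.

(b) Multiply $v$ by an independent uniform phase, and draw independent copies $v_1,\dots,v_{2m}$, where $m\ge8T^2$. Set
\[
\Phi=(2m)^{-1/2}\sum_{i\le m}v_i,\qquad\Phi'=(2m)^{-1/2}\sum_{j>m}v_j .
\]
For every unit vector $\phi$, Lemma~\ref{lem:thin} and Cauchy--Schwarz give
\begin{equation}\label{eq:one}
\E|\langle\phi|v\rangle|^2\le\E\int|J\phi||Jv|\,d\omega\le\kappa .
\end{equation}

\emph{Normalization.} Each of $\|\psi_\pm\|^2-1$ and $\langle\psi_+|\psi_-\rangle$ has the form $(2m)^{-1}\sum_{i\ne j}\pm\langle v_i|v_j\rangle$. The random phases make the terms orthogonal, so the mean square is at most $\kappa$. Let $\mathcal G$ be the event that all three quantities have modulus at most $1/(4T)$. Then $\Pr(\mathcal G)\ge1-48T^2\kappa$, and on $\mathcal G$ the fidelity of $\psi_\pm$ is at most $1/9$.

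We also need a moment bound. The process $Y_n=\|v_1+\dots+v_n\|^2+4m-n$ is a martingale with $Y_0=4m$ and $Y_n\ge2m$. Its relative increments $\Delta=(Y_{n+1}-Y_n)/Y_n$ obey $|\Delta|\le\sqrt{2/m}\le1/(2T)$. By Eq.~\eqref{eq:one}, their conditional second moment is at most $2\kappa/m$. For $t\le T$ we have $(1+\Delta)^{2t}\le1+2t\Delta+4t^2\Delta^2$. Since $Y_{2m}/Y_0=(1+\|\psi_+\|^2)/2\ge\|\psi_+\|$, it follows that
\begin{equation}\label{eq:norm}
\E\|\psi_+\|^{2t}\le e^{16T^2\kappa}.
\end{equation}

\emph{One step of the protocol.} Our bounds will be uniform in the private randomness of the protocol, so we fix it. Fix a history $h$ of $t<T$ outcomes, and let $J_h$ be the next measurement. The amplitude $g_h$ of this history on the unnormalized vector $\psi_+^{\otimes t}$ is a product of $t$ linear forms in $\psi_+$. It is therefore a sum of terms that each involve at most $t$ of the $v_i$.

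Let $\E_i$ average over $v_i$. For $i\le m<j$, use the orthogonal decomposition
\[
g_h=\E_ig_h+(1-\E_i)\E_jg_h+g_{ij},\qquad g_{ij}=(1-\E_i)(1-\E_j)g_h .
\]
The first piece does not depend on $v_i$, and the second does not depend on $v_j$. The overlap $o_{ij}=\int|J_hv_i||J_hv_j|$ is at most one. By Eq.~\eqref{eq:one}, both $\E_io_{ij}$ and $\E_jo_{ij}$ are at most $\kappa$. Hence
\[
\E|g_h|^2o_{ij}\le3\kappa\E|g_h|^2+3\E|g_{ij}|^2 .
\]
Expand $g_h$ in the joint eigenspaces of the commuting projections $1-\E_i$. At most $t$ of these projections equal one on any nonzero component. Thus $\sum_{i,j}\E|g_{ij}|^2\le t^2\E|g_h|^2$. As $o_{J_h}\le(2m)^{-1}\sum_{i,j}o_{ij}$, we obtain
\begin{equation}\label{eq:step}
\E|g_h|^2o_{J_h}\le\tfrac32\,(m\kappa+T^2/m)\,\E|g_h|^2 .
\end{equation}

\emph{Summing the steps.} The distance between the two records is at most the sum over $t$ of the one-step distances, averaged over histories generated by $\psi_+$. On $\mathcal G$, the density of such a history is at most $\frac43|g_h|^2$, and Eq.~\eqref{eq:tv} is at most $\frac{16}3o_{J_h}$. Also $\int|g_h|^2dh=\|\psi_+\|^{2t}$. Equations~\eqref{eq:norm} and \eqref{eq:step} now give
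\[
\tfrac13(1-48T^2\kappa)\le11\,e^{16T^2\kappa}\,(Tm\kappa+T^3/m).
\]
With $m=100T^3$, this forces $T^4\kappa\ge c$.
\end{proof}

\begin{corollary}\label{cor:law}
For all $M\ge1$, $N\ge2$ and $K\ge CM$, the least number $T_K$ of copies from which a nonadaptive $K$-counter protocol predicts fidelities satisfies
\[
C^{-M}\max\{1,N^{M/2}2^{-K}\}\;\le\;T_K\;\le\;C^{M}\max\{1,N^{M/2}2^{-K}\}.
\]
If $K\le\frac M2\log_2N-CM$, even adaptive protocols need at least $2^M$ copies.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:upper} with $\eta=1$ and $k=\lfloor K/M\rfloor$, together with Theorem~\ref{thm:lower}.
\end{proof}

\section{Outlook and Conclusions}\label{sec:outlook}

Gaussian optics with homodyne and PNR detection can match global qubit shadows on any number of modes (Theorem~\ref{thm:upper}). Up to a constant factor per mode, each counter halves the number of samples until that number is constant (Corollary~\ref{cor:law}). For one mode the law reads $T_K=\Theta(1+\sqrt N2^{-K})$ for $K\ge C$. Feed-forward does not change this law, and adaptivity between copies does not move the leading term $\frac M2\log_2N$ of the threshold.

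These results describe what ideal devices can do. Our constants are large and not optimized. The counters must resolve polynomially many photons exactly, and the parities are sensitive to loss. Evaluating Eq.~\eqref{eq:X} directly takes $4^K$ terms, so we do not claim efficient postprocessing for large $M$.

Two gaps remain in the bounds. The sufficient and necessary numbers of counters differ by $\mathcal O(M\log2M)$, which matters when $\log N$ is not large compared with $\log M$. Below the threshold, we do not know the optimal exponent for adaptive protocols. For experiments, the main open question is how much of the gain per counter survives at a given detector efficiency.

\appendix

\section{Construction of the Weights}\label{app:weights}

We prove Lemma~\ref{lem:weights}. Multiplying all $\sigma_j$ and $w$ by $L$ reduces the problem to $L=1$ and multiplies $|\mu|$ by $L$. Put
\[
b=\eta/100,\qquad k_1=\lceil12\log_2(1/b)\rceil,\qquad k_2=k-k_1 .
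\]
The assumption on $k$ ensures $2^{-k_2}\le b$. We use $k_1$ \emph{coarse} ancillas with $\sigma_j=b\,2^{k_1/3}$ and $k_2$ \emph{fine} ancillas with $\sigma_j=k_2^{-1/2}$. Accordingly we split $z_s=Z_s+\zeta_s$.

Cut $\mathbb R$ into bins of width $b$, labeled by integers, with a uniformly random offset. Let $f_I$ be the fraction of coarse sign patterns for which $Z_s$ lies in bin $I$. Let $I(s)$ be the bin of $Z_s$, and put $c_s=(b/f_{I(s)})^{1/2}$.

Let $d$ be the number of fine coordinates at which $s$ and $t$ differ. Given $d\ge1$, the difference $\zeta_s-\zeta_t$ has a centered Gaussian density $\gamma_d$ with standard deviation $\varsigma_d=2\sqrt{d/k_2}\le2$. Define
\[
h(u)=\E\big[\mathbf 1_{d\ge1}\,c_sc_t\,\gamma_d(u-Z_s+Z_t)\big],\qquad
w(s,t)=\mathbf 1_{d\ge1}\,\mathbf 1_{|z_s-z_t|\le1}\,\frac{c_sc_t}{h(z_s-z_t)} .
\]
The function $h$ is even and positive. It is the density of $z_s-z_t$ weighted by $\mathbf 1_{d\ge1}c_sc_t$. Hence $w$ is symmetric and Eq.~\eqref{eq:w1} holds exactly.

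We use two elementary facts below. A Gaussian density with standard deviation $\varsigma$ has total variation, as a function, at most $1/\varsigma$. A binomial variable $n$ with parameters $(k_2,p)$ satisfies $\E\,k_2/(1+n)\le1/p$. In particular, $\E[\mathbf 1_{d\ge1}/\varsigma_d]\le1$.

\emph{The coarse histogram is nearly invariant under short shifts.} Let $P_m=\Pr[I(s)-I(t)=m]$, so that $\E\sum_I(f_I-f_{I+m})^2=2(P_0-P_m)$. The random offset gives
\[
P_m=\E\,\big(1-|(Z_s-Z_t)/b-m|\big)_+ .
\]
The coarse patterns coincide with probability $2^{-k_1}$. Otherwise, given the set where they differ, $(Z_s-Z_t)/b$ is a centered Gaussian with standard deviation at least $2^{k_1/3}$. The conditional expectation is then an even function of $m$ whose second derivative has modulus at most $2^{-k_1}$. Thus $P_0-P_m\le(1+m^2)2^{-k_1}$.

The number of occupied bins is at most $2+2\sum_{j\text{ coarse}}\ell_j/b$, which has mean at most $4k_12^{k_1/3}$. For $|m|\le b^{-2}$, Cauchy--Schwarz gives
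\[
\Big(\E\sum_I|f_I-f_{I+m}|\Big)^2\le16k_1(1+m^2)2^{-2k_1/3}\le32k_1b^4\le b^2 .
\]
For these $m$ we conclude that $\beta_m:=\E\sum_I\sqrt{f_If_{I+m}}\ge1-b$.

\emph{Lower bound on $h$.} Grouping pairs of coarse patterns by their bins gives
\[
h(u)\ge\E_d\,\mathbf 1_{d\ge1}\sum_{|m|\le b^{-2}}\beta_m\,b\inf_{|x-mb|\le b}\gamma_d(u-x).
\]
Compare each factor $b\inf\gamma_d$ with the integral of $\gamma_d(u-x)$ over $|x-mb|\le b/2$. The windows cover the line at most twice, so the total deficit is at most $2b/\varsigma_d$. For $|u|\le1$, Chebyshev's inequality shows that the integrals sum to at least $1-4(1/b-2)^{-2}\ge1-b$. Therefore
\begin{equation}\label{eq:h}
h(u)\ge(1-b)(1-2^{-k_2}-3b)\ge1-5b\qquad(|u|\le1).
\end{equation}

\emph{Three points.} By Eq.~\eqref{eq:h}, $w^2\le(1-5b)^{-2}\mathbf 1_{d\ge1}c_s^2c_t^2$. Condition on the coarse magnitudes, the offset and the coarse part of $r$. Let $\nu$ be the law of $Z_s$ weighted by $c_s^2$. It gives mass $b$ to each occupied bin. Hence, for any Gaussian density $\gamma$ with standard deviation $\varsigma$ and any center,
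\begin{equation}\label{eq:nu}
\nu(\mathbb R)\le b\,2^{k_1},\qquad\int\gamma\,d\nu\le1+2b/\varsigma .
\end{equation}

Let $A$ and $B$ be the sets of fine coordinates where $s$ and $t$, respectively, differ from $r$. They are independent uniform subsets, and $d\ge1$ means $A\ne B$. Given these sets, the variables
\[
U=\zeta_r-\zeta_s=2\sum_{j\in A}r_j\ell_j,\qquad U'=\zeta_r-\zeta_t=2\sum_{j\in B}r_j\ell_j
\]
are jointly Gaussian. If $A$ and $B$ are distinct and nonempty, then
\[
v_1=\mathrm{Var}\,U\ge\frac{1+|A|}{k_2},\qquad
v_2=\mathrm{Var}(U'|U)=\frac4{k_2}\Big(|B\setminus A|+\frac{|A\cap B||A\setminus B|}{|A|}\Big)\ge\frac{1+|B\setminus A|}{k_2}.
\]
For the last step, note that the bracket is at least $1/2$ when $B\subsetneq A$.

Factor the joint density into that of $U$ and that of $U'$ given $U$. Integrate over $Z_t$ and then over $Z_s$, using Eq.~\eqref{eq:nu}. The weighted density of $(z_r-z_s,z_r-z_t)$ is then everywhere at most $(1+2b/\sqrt{v_1})(1+2b/\sqrt{v_2})$. By Cauchy--Schwarz and the binomial bound, these pairs $A,B$ contribute at most $(1+4b)^2du\,dv$.

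The case $A=\emptyset\ne B$ has probability at most $2^{-k_2}$. Here $z_r-z_s=Z_r-Z_s$. Its law weighted by $c_s^2$, averaged over the conditioning, is a measure $\mu_0$ of mass at most $b2^{k_1}$. By Eq.~\eqref{eq:nu} and an average over $B$, the conditional weighted density of $z_r-z_t$ is at most $1+2b$. This case contributes at most $(1+2b)2^{-k_2}\mu_0(du)\,dv$. The case $B=\emptyset\ne A$ is symmetric.

Finally, $(1+4b)^2(1-5b)^{-2}\le1+20b=1+\eta/5$ for $b\le1/100$. Equation~\eqref{eq:w2} follows with $\mu=(1-5b)^{-2}(1+2b)2^{-k_2}\mu_0$. Its mass is at most $2^{k_1-k_2}=4^{k_1}2^{-k}\le4b^{-24}2^{-k}$. \qed

\section{Finite Squeezing}\label{app:finite}

We prove Lemma~\ref{lem:finite}. From the count $n_j$, report $e_j=n_j\bmod2$ and $\ell_j^2=\big((2n_j+1)/\lambda^2+\varepsilon_j\big)_+$. The $\varepsilon_j$ are independent centered Gaussian numbers with standard deviation $1/\lambda\le1$. Also report $\varphi_j=g_j\ell_j$ and $\varphi_{jl}=g_{jl}\ell_j\ell_l$ modulo $2\pi$.

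\emph{Counters.} Let $\Psi$ be a purification of the state after step 3, and let $\mathcal E=\max_j\|(q_j^2+p_j^2)\Psi\|\ge1$. The circuit acts linearly on quadratures, so $\mathcal E\le\mathrm{poly}(K,N,\sigma_*,\Gamma)$. The detectors act on different modes. We may therefore replace them one at a time by exact measurements of $(\ell_j,e_j)$, bounding each replacement on the same state $\Psi$. We drop the index $j$.

The noisy count is a measurement of $H=q^2+\lambda^{-4}p^2$ with a Gaussian pointer of width $1/\lambda$. One applies $e^{-iHt}$, where $t$ is the pointer momentum, and then reads the pointer position and the parity. Duhamel's formula gives
\[
\|(e^{-iHt}-e^{-iq^2t})\Psi\|\le\lambda^{-4}|t|\sup_{|t'|\le|t|}\|(p-2t'q)^2\Psi\|\le C\lambda^{-4}|t|(1+t^2)\,\mathcal E .
\]
The momentum $t$ is Gaussian with standard deviation $\lambda/2$. Replacing $H$ by $q^2$ thus changes the joint state by at most $C\mathcal E/\lambda$.

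Next we remove the noise. Let $\Psi_e(\ell)$ be the even or odd part of $\Psi$ at $q=\ell$, a vector on the remaining systems. Put $R_e(\ell)=|\Psi_e(\ell)\rangle\langle\Psi_e(\ell)|$. The exact measurement has the following operator-valued density in $u=\ell^2$:
\[
\mathbf 1_{u>0}\,u^{-1/2}R_e(\sqrt u)=-\int_0^\infty R_e'(\ell)\,\mathbf 1_{0<u<\ell^2}\,u^{-1/2}\,d\ell .
\]
The function $\mathbf 1_{0<u<\ell^2}u^{-1/2}$ is nonincreasing on $(0,\infty)$, so a shift by $\varepsilon$ changes it by at most $4\sqrt{|\varepsilon|}$ in $L^1$. Also $\sum_e\int\|R_e'\|_1d\ell\le2\|p\Psi\|\le2\mathcal E$. The noise therefore costs at most $C\mathcal E\lambda^{-1/2}$ in trace distance. All $K$ replacements together cost at most $CK\mathcal E\lambda^{-1/2}$.

\emph{Phases.} With exact detectors, $\ell$ has its ideal law and is independent of the settings, because Eq.~\eqref{eq:law} is normalized. Given $(\theta,\ell,\varphi)$, the pair $(y,e)$ has the ideal density \eqref{eq:law}. Only the law of $\varphi$ given $\ell$ differs from the ideal one.

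A uniform variable on $[0,a]$, reduced modulo $2\pi$, is within $\min\{1,2\pi/a\}\le(2\pi/a)^{1/2}$ of uniform. Since $\E\ell_j^{-1/2}\le C\sigma_*^{1/2}$, the total error from the phases is at most $CK^2\sigma_*\Gamma^{-1/2}$. Choose first $\Gamma$ and then $\lambda$ so that each of the two errors is at most $\tau/2$. \qed

\end{document}
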